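# A Short Proof of Unique Solvability and Lipschitz Continuity for Semidefinite Linear Complementarity Problems with the Cartesian P-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Qi proved that a semidefinite linear complementarity problem (SDLCP) whose linear transformation has the Cartesian P-property has exactly one solution, and that this solution is a locally Lipschitz function of the data. We give a short, self-contained proof of their theorem, with the same constants. The Lipschitz estimate is proved first, and existence is deduced from it by the contraction principle along the segment from the identity to the given transformation. Brouwer's theorem, degree theory and the $P_2$-property are not needed. We also give short proofs that the Cartesian P-property implies the $P_2$-property and the bounds used in the continuation method of Chen and Tseng.

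**Keywords:** Cartesian P-property – SDLCP – Globally unique solvability – Lipschitz continuity – Method of continuity

## 1. Introduction

A linear complementarity problem (LCP) with a P-matrix is uniquely solvable, whether or not it is monotone [6], and its solution is locally Lipschitz in the data [9]. Chen and Qi [2] carried both facts over to the semidefinite cone. This paper gives an elementary proof of their result.

We first fix the setting. Let $\mathcal S$ be the space of real symmetric block-diagonal $n\times n$ matrices with $m$ blocks of prescribed sizes, equipped with $\langle X,Y\rangle:=\mathrm{tr}[XY]$ and the associated norm $\|\cdot\|$. We write $X\succeq0$ when $X$ is positive semidefinite. For a linear transformation $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the problem SDLCP$(L,Q)$ asks for $X\in\mathcal S$ with

$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad\langle X,Y\rangle=0. \tag{1}$$

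If there is exactly one solution for each $Q$, then $L$ is said to have the GUS-property. The theorem of Chen and Qi states that the Cartesian P-property (Definition 1) implies the GUS-property and local Lipschitz continuity of the solution in $(L,Q)$.

The difficult part is existence. In [2], the Cartesian P-property is first characterized through diagonal entries, using a sequence of plane rotations. A simultaneous block reduction then gives the $P_2$-property. Finally, a theorem of Gowda and Song [10], which has topological existence theory behind it, gives the GUS-property.

Shorter deductions from general theorems are available. One can quote the result of Facchinei and Pang on uniform P-functions over Cartesian products [7, Proposition 3.5.10], or Karamardian's existence theorem [12]. One can also truncate each block and apply the Hartman–Stampacchia theorem [11], in the manner of Moré [16]. Each of these routes rests on Brouwer's theorem or on degree theory, as do the related results of Kong, Tunçel and Xiu [14] for homogeneous cones. Chua and Yi [5] study a continuation method under another P-type condition, for which Chua, Lin and Yi [4] prove the GUS-property. Elementary proofs are classical in the two extreme cases: the polyhedral case $m=n$ [6] and the strongly monotone case $m=1$ [13].

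Our observation is that no existence theory is needed for any $m$. The Lipschitz estimate, which comes after existence in [2], can be proved before it, and it holds uniformly on the segment from the identity to $L$. At the identity, (1) is solved by a spectral decomposition. The estimate makes each short step along the segment a contraction, so finitely many steps reach $L$. This argument is about as long as the deductions above, but the only fixed point theorem it uses is the one proved by summing a geometric series.

The two ingredients are known. The estimate is [2, Proposition 4], and we reprove it. The stepping argument is the classical method of continuity [8, Theorem 5.2]. It is used for coercive variational inequalities in [13, Chapter II], and the version closest to ours is the homotopy theorem of Chaffey, Kharitenko, Forni and Sepulchre for feedback systems [1, Theorem 2]. The segment to the identity is also a standard homotopy in degree arguments, for instance in [14]. Our contribution is to combine these into a proof of the theorem of Chen and Qi, which to our knowledge has not been done before.

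Section 2 records two consequences of the definition, and Section 3 proves the theorem. Section 4, which is not needed for that proof, shortens the arguments of [2] on the $P_2$-property and on the method of Chen and Tseng [3]. Section 5 closes with a nonlinear version.

**Notation:** $X_\nu$ and $L_\nu(X)$ are the $\nu$th blocks of $X$ and $L(X)$. The identity transformation is $I$, and $|||L|||$ is the operator norm. The matrix $[Q]_+$ is obtained from $Q$ by replacing its negative eigenvalues with zero. Thus

$$Q=[Q]_+-[-Q]_+,\qquad\langle[Q]_+,[-Q]_+\rangle=0. \tag{2}$$

We use freely that positive semidefinite matrices have nonnegative inner product.

## 2. Cartesian P-property

**Definition 1** ([2]). *A linear transformation $L:\mathcal S\to\mathcal S$ has the Cartesian P-property if every nonzero $X\in\mathcal S$ has a block with $\langle X_\nu,L_\nu(X)\rangle>0$.*

For any linear $L$, put

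$$\alpha(L):=\min_{\|X\|=1}\ \max_{1\le\nu\le m}\langle X_\nu,L_\nu(X)\rangle .$$

The minimum is attained, so $L$ has the Cartesian P-property exactly when $\alpha(L)>0$. By the Cauchy–Schwarz inequality,

$$|\alpha(L)-\alpha(\hat L)|\le|||L-\hat L|||. \tag{3}$$

**Lemma 1.** *Let $L$ have the Cartesian P-property.*

*(i) If $U,V\in\mathcal S$ satisfy $\langle U_\nu,V_\nu\rangle\le0$ for all $\nu$, then $\alpha(L)\|U\|\le\|L(U)-V\|$.*

*(ii) With $L_t:=(1-t)I+tL$, we have $\min_{0\le t\le1}\alpha(L_t)>0$.*

*Proof.* (i) We have

$$\alpha(L)\|U\|^2\le\max_\nu\langle U_\nu,L_\nu(U)\rangle\le\max_\nu\langle U_\nu,L_\nu(U)-V_\nu\rangle\le\|U\|\,\|L(U)-V\|.$$

(ii) If $\langle X_\nu,L_\nu(X)\rangle>0$, then $X_\nu\ne0$, and so $(1-t)\|X_\nu\|^2+t\langle X_\nu,L_\nu(X)\rangle>0$. Hence $\alpha(L_t)>0$ on $[0,1]$, and this function of $t$ is continuous by (3). □

## 3. Existence and Lipschitz continuity of the solution map

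The following statement comprises Corollary 3 and Propositions 4–6 of [2].

**Theorem 1** (Chen and Qi). *Let $L$ have the Cartesian P-property.*

*(a) For each $Q\in\mathcal S$, SDLCP$(L,Q)$ has exactly one solution $\varphi(L,Q)$.*

*(b) For all $Q,\hat Q\in\mathcal S$,*

$$\|\varphi(L,Q)-\varphi(L,\hat Q)\|\le\frac{\|Q-\hat Q\|}{\alpha(L)},\qquad\|\varphi(L,Q)\|\le\frac{\|[-Q]_+\|}{\alpha(L)}.$$

*(c) Let $\mathcal L$ be a compact set of linear transformations with the Cartesian P-property, and let $\mathcal Q\subset\mathcal S$ be bounded. Put $\delta:=\min_{\mathcal L}\alpha$ and $\theta:=\sup_{Q\in\mathcal Q}\|Q\|$. Then, on $\mathcal L\times\mathcal Q$,*

$$\|\varphi(L,Q)-\varphi(\hat L,\hat Q)\|\le\delta^{-1}\max\{1,\theta\delta^{-1}\}\left(|||L-\hat L|||+\|Q-\hat Q\|\right).$$

*In particular, $\varphi$ is defined and Lipschitz on a neighborhood of $(L,Q)$.*

We begin by comparing solutions, without asserting that there are any.

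**Proposition 1.** *Let $L$ have the Cartesian P-property. If $X$ solves SDLCP$(L,Q)$ and $\hat X$ solves SDLCP$(L,\hat Q)$, then $\alpha(L)\|X-\hat X\|\le\|Q-\hat Q\|$.*

*Proof.* Let $Y:=L(X)+Q$ and $\hat Y:=L(\hat X)+\hat Q$. The numbers $\langle X_\nu,Y_\nu\rangle$ are nonnegative and sum to zero, so they all vanish. The same is true of $\langle\hat X_\nu,\hat Y_\nu\rangle$. Therefore

$$\langle X_\nu-\hat X_\nu,\,Y_\nu-\hat Y_\nu\rangle=-\langle X_\nu,\hat Y_\nu\rangle-\langle\hat X_\nu,Y_\nu\rangle\le0 .$$

Apply Lemma 1(i) to $U=X-\hat X$ and $V=Y-\hat Y$, for which $L(U)-V=\hat Q-Q$. □

This estimate now produces the solutions.

**Proposition 2.** *If $L$ has the Cartesian P-property, then SDLCP$(L,Q)$ is solvable for each $Q\in\mathcal S$.*

*Proof.* Let $\eta:=\min_{0\le t\le1}\alpha(L_t)$, which is positive by Lemma 1(ii). Choose $h=1/N$, with $N$ a positive integer, so that $h\,|||L-I|||<\eta$. We show by induction on $t=0,h,2h,\dots,1$ that SDLCP$(L_t,Q)$ is solvable for every $Q$.

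For $t=0$, the matrix $X=[-Q]_+$ is a solution by (2).

Suppose the claim holds at some $t<1$. By Proposition 1, the solution $\varphi(L_t,Q)$ is unique and is $\eta^{-1}$-Lipschitz in $Q$. Hence, for any $Q$, the map

$$X\longmapsto\varphi\big(L_t,\;Q+h(L-I)(X)\big)$$

is a contraction of $\mathcal S$, with constant $h\,|||L-I|||/\eta<1$. Its fixed point $X$ satisfies $X\succeq0$, $Y\succeq0$ and $\langle X,Y\rangle=0$, where

$$Y=L_t(X)+Q+h(L-I)(X)=L_{t+h}(X)+Q .$$

Thus $X$ solves SDLCP$(L_{t+h},Q)$. □

*Proof of Theorem 1.* Propositions 1 and 2 give (a) and the first bound in (b). The second bound is the case $\hat Q=[Q]_+$ of the first, since $\varphi(L,[Q]_+)=0$.

For (c), note that $\delta>0$ by (3). The matrix $\hat X:=\varphi(\hat L,\hat Q)$ also solves SDLCP$(L,\hat Q+(\hat L-L)(\hat X))$, and $\|\hat X\|\le\theta/\delta$ by (b). Proposition 1 therefore gives

$$\delta\,\|\varphi(L,Q)-\hat X\|\le\|Q-\hat Q\|+\theta\delta^{-1}|||L-\hat L|||.$$

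For the last assertion, (3) allows us to take for $\mathcal L$ the closed ball of radius $\alpha(L)/2$ about $L$. □

For strongly monotone problems, existence follows from a single contraction, $X\mapsto[X-\gamma(L(X)+Q)]_+$ with $\gamma>0$ small. The next example shows why that familiar argument cannot replace Proposition 2.

*Example 1.* Take $m=n=3$, so that $\mathcal S=\Re^3$, and let $(Lx)_i:=x_i+3x_{i+1}$, with indices modulo 3. If $x_i(Lx)_i\le0$ for all $i$, then each nonzero entry of $x$ is followed by an entry of the opposite sign. On a cycle of length three this forces $x=0$, so $L$ has the Cartesian P-property.

For $q=-4e$, where $e=(1,1,1)$, the solution is $e$. Near $e$, the map $x\mapsto[x-\gamma(Lx+q)]_+$ is affine with linear part $I-\gamma L$. Since $L$ has eigenvalues with real part $-1/2$, the spectral radius of $I-\gamma L$ exceeds one. The map is therefore not a contraction for any $\gamma>0$ in any norm.

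## 4. Applications to the $P_2$-property and a continuation method

Although we have bypassed the $P_2$-property of Gowda and Song [10], it also has a short derivation. The next result is [2, Proposition 3]; the case $m=1$ is due to Parthasarathy, Sampangi Raman and Sriparna [17]. A pseudoinverse replaces the block reduction used in those papers. Here $G\preceq0$ need only mean that $v^TGv\le0$ for all $v$.

**Proposition 3.** *If $L$ has the Cartesian P-property, then it has the $P_2$-property:*

$$X\succeq0,\quad Y\succeq0,\quad(X-Y)L(X-Y)(X+Y)\preceq0\quad\Longrightarrow\quad X=Y.$$

*Proof.* Put $Z:=X-Y$, $W:=X+Y$ and $G:=ZL(Z)W$. Let $W^\dagger\succeq0$ be obtained by inverting the nonzero eigenvalues in each block of $W$. Since $X,Y\succeq0$, we have $\ker W\subseteq\ker Z$. The range of $Z$ thus lies in that of $W$, so $WW^\dagger Z=Z$. For every $\nu$, cyclicity of the trace gives

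$$\langle Z_\nu,L_\nu(Z)\rangle=\mathrm{tr}[W_\nu W_\nu^\dagger Z_\nu L_\nu(Z)]=\mathrm{tr}[G_\nu W_\nu^\dagger]\le0.$$

Hence $Z=0$. □

We turn to the method of Chen and Tseng [3]. Let $g:\Re\to\Re$ be convex and continuously differentiable, with $0<g'<1$, $g(\tau)\to0$ as $\tau\to-\infty$, and $g(\tau)-\tau\to0$ as $\tau\to\infty$. Let $g$ act on matrices through their eigenvalues. For $\mu>0$, the method applies Newton steps to

$$H_\mu(X,Y):=\big(X-\mu g((X-Y)/\mu),\ L(X)+Q-Y\big).$$

We quote the derivative from [3, Lemma 2]. Write $(X-Y)/\mu=P^T\mathrm{Diag}(\lambda_1,\dots,\lambda_n)P$, with $P$ orthogonal and block-diagonal. Let $C_{ij}:=(g(\lambda_i)-g(\lambda_j))/(\lambda_i-\lambda_j)$, read as $g'(\lambda_i)$ when $\lambda_i=\lambda_j$, so that $0<C_{ij}<1$. With $\circ$ denoting the entrywise product and $B(W):=P^T((PWP^T)\circ C)P$, the Newton equation $\nabla H_\mu(X,Y)(U,V)=(R,S)$ is

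$$U-B(U-V)=R,\qquad L(U)-V=S. \tag{4}$$

The following result contains Proposition 9 and Corollary 6 of [2]. Part (i) uses the weaker *Cartesian $P_0$-property*: every nonzero $X$ has a block with $X_\nu\ne0$ and $\langle X_\nu,L_\nu(X)\rangle\ge0$.

**Proposition 4.** *Let $X,Y\in\mathcal S$ and $\mu>0$.*

*(i) If $L$ has the Cartesian $P_0$-property, then $\nabla H_\mu(X,Y)$ is nonsingular.*

*Suppose now that $L$ has the Cartesian P-property, and put $c:=1+|||L-I|||/\alpha(L)$.*

*(ii) The solution of (4) satisfies $\|U\|\le c\|R\|+\|S\|/\alpha(L)$. Hence $\nabla H_\mu(X,Y)^{-1}$ is bounded uniformly in $(X,Y,\mu)$.*

*(iii) If $H_\mu(X,Y)=(R,S)$, then*

$$\|X-\varphi(L,Q)\|\le c\big(\|R\|+\mu\sqrt n\,g(0)\big)+\|S\|/\alpha(L).$$

*Hence, for $\beta,\mu_0>0$, the set of $(X,Y,\mu)$ with $\|H_\mu(X,Y)\|\le\beta\mu$ and $0<\mu\le\mu_0$ is bounded.*

*Proof.* Let $(U,V)$ solve (4), and put $W:=U-V$. Then $U-R=B(W)$ and $V-R=B(W)-W$. Summing over $i,j$ in the $\nu$th block, we obtain

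$$\langle(U-R)_\nu,(V-R)_\nu\rangle=-\sum_{i,j}C_{ij}(1-C_{ij})(PWP^T)_{ij}^2\le0, \tag{5}$$

with strict inequality whenever $(U-R)_\nu\ne0$.

(i) If $R=S=0$, then (5) gives $\langle U_\nu,L_\nu(U)\rangle<0$ for every nonzero block of $U$. So $U=0$, and $V=L(U)=0$.

(ii) By (5) and Lemma 1(i), $\alpha(L)\|U-R\|\le\|S-(L-I)(R)\|$. This bounds $U$, and $V=L(U)-S$.

(iii) Let $E:=X-[X-Y]_+$. Since $0\le g(\tau)-\max\{\tau,0\}\le g(0)$, we have $\|E\|\le\|R\|+\mu\sqrt n\,g(0)$. Also $X-E=[X-Y]_+$ and $Y-E=[Y-X]_+$. By (2), $X-E$ solves SDLCP$(L,\,Q-S+(L-I)(E))$, and Proposition 1 gives the bound on $X$. Finally, $Y=L(X)+Q-S$. □

## 5. Conclusion

For a linear transformation with the Cartesian P-property, the inequality in Lemma 1(i) yields uniqueness, Lipschitz continuity and, through the contraction principle, existence. The bounds of [2, Section 5] follow from the same inequality. We have not revisited the results of [2] on merit functions. For LCPs, the bounds in Theorem 1 go back to Mathias and Pang [15] and Gowda [9].

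The existence argument does not depend on linearity or finite dimension. Let $K=K_1\times\dots\times K_m$ be a product of nonempty closed convex subsets of real Hilbert spaces. Let $F$ be an $\ell$-Lipschitz map from $K$ into the product space, with $\ell>0$, such that for some $\rho>0$

$$\max_\nu\langle(x-y)_\nu,(F(x)-F(y))_\nu\rangle\ge\rho\|x-y\|^2\qquad(x,y\in K).$$

Then for each $q$ there is exactly one $x\in K$ with $\langle F(x)+q,z-x\rangle\ge0$ for all $z\in K$.

Indeed, the maximizing block satisfies $\|(x-y)_\nu\|\ge(\rho/\ell)\|x-y\|$. So each $F_t:=(1-t)I+tF$, $0\le t\le1$, satisfies the displayed condition with $\eta:=\min\{\rho,\rho^2/\ell^2\}$ in place of $\rho$. Varying one block of $z$ at a time shows that solutions $x,\hat x$ for $(F_t,q)$ and $(F_t,\hat q)$ satisfy

$$\langle(x-\hat x)_\nu,(F_t(x)+q-F_t(\hat x)-\hat q)_\nu\rangle\le0\quad\text{for all }\nu,$$

whence $\eta\|x-\hat x\|\le\|q-\hat q\|$. At $t=0$ the solution is the projection of $-q$ onto $K$. The induction of Proposition 2 then runs on $K$, with $h(\ell+1)<\eta$.

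This extension does require $F$ to be Lipschitz. In finite dimensions, the topological proof in [7] needs only continuity.
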